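\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}[section]

\begin{document}

\title{Randomized Work Stealing with False Sharing:\\ Sharper Bounds for Limited-Access Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the miss cost and the running time of fork-join algorithms under randomized work stealing (RWS) when false sharing can occur. As in the analysis of Cole and Ramachandran, the algorithms are limited-access and top-dominant, and each forked task shares $O(1)$ blocks. No balance is required. The caches use LRU replacement and write invalidation, with arbitrary arbitration, and a steal costs at least as much as a miss.

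In the earlier bounds false sharing is paid for twice: it raises the number of steals, and it raises the cost of each steal. We show that on $p$ processors only $O(pT_\infty)$ steals need be paid for, where $T_\infty$ is the span. Hence, given a tall cache and a regular sequential cache complexity, the bounds of Acar, Blelloch and Blumofe remain valid in the presence of false sharing. A lower bound shows that the false sharing term in the running time is optimal for this class.

A refined analysis applies to algorithms whose tasks access contiguous data. For the limited-access depth $n$ matrix multiply, with block size $B$ and $p\le n^2/B$, it lowers the false sharing term in the expected running time by a factor of $B$.
\end{abstract}

\section{Introduction}

Under randomized work stealing (RWS), a processor that runs out of work takes a task from a randomly chosen processor. Blumofe and Leiserson~\cite{BL99} proved that a computation of span $T_\infty$ undergoes $O(pT_\infty)$ steals on $p$ processors, in expectation. With private caches of size $M$ and blocks of size $B$, each steal adds $O(M/B)$ cache misses~\cite{BFJLR96,ABB02}. Smaller overheads are known for many recursive algorithms~\cite{FS06,CR17a,GNS22}. These analyses leave out false sharing, which arises when processors concurrently access different words of one block and at least one of them writes.

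Cole and Ramachandran~\cite{CR11} extended the analysis of RWS to false sharing. Let a miss take time $b$ and a steal time $\Theta(s)$, with $s\ge b$. Consider one of their Hierarchical Balanced Parallel (HBP) algorithms, with work $W$ and sequential cache complexity $Q$. Their main running time bound~\cite[Theorem 6.4]{CR11}, with the confidence parameter suppressed, is
\begin{equation}\label{eq:old}
O\Big(\frac{W+bQ+bC(S)}{p}+\frac Sp\,(s+bB)\Big),
\qquad S=O\Big(p\Big[T_\infty+\frac bs\,\Gamma\Big]\Big).
\end{equation}
Here $S$ is the number of steals, $C(S)$ bounds the additional cache misses they cause, and $\Gamma$ bounds the false sharing delay along a path. For example, $\Gamma$ is $B$ for prefix sums and $n\sqrt B$ for the depth $n$ matrix multiply (MM). Thus the delay $\Gamma$ is multiplied by the cost of a steal, which is itself inflated by false sharing. The same effect limits the range of optimality in their later analysis of sorting~\cite[Theorem 1.2]{CR17b}. To our knowledge,~\eqref{eq:old} has not been improved.

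In this paper we remove the product. The steals that occur while the critical path is running, or is stalled on a block, may be numerous, but that time has already been charged to the critical path. Only $O(pT_\infty)$ steals occur while the critical path sits in a task queue. The difficulty is that a steal of the first kind can cause misses long afterwards, and a processor may have many such steals pending. We show that these deferred costs can be absorbed as well.

We then apply the same argument with only the large forks counted as places where the critical path waits. For the limited-access depth $n$ MM this reduces the false sharing term further. It also improves the term that the cache miss bounds of~\cite{FS06,CR11,CR17a} contribute to the running time, even when there is no false sharing.

\section{Computation Model}

The computation on a given input is a fixed series-parallel dag. It is a sequence of $O(1)$ \emph{top-level} tasks. Every task begins and ends with a sequence of its \emph{own} nodes, and is of one of three kinds.
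\begin{itemize}
\item A \emph{leaf} has only its own nodes.
\item A \emph{fork} $f$ runs two child tasks $L_f$ and $R_f$ in parallel, between its fork node and its join node.
\item A \emph{call} runs $O(1)$ child tasks one after another.
\end{itemize}
The \emph{sequential order} of the nodes puts $L_f$ before $R_f$. We write $W$ for the number of nodes, $W(\tau)$ for the number in task $\tau$, and $T_\infty$ for the largest number on a path. The \emph{lifetime} of a task runs from the start of its first node to the end of its last.

There are $p\ge2$ processors, each with a task queue. After a fork node, a processor puts $R_f$ at the bottom of its queue and starts $L_f$. If $R_f$ is still there when $L_f$ ends, the processor executes it. Otherwise $R_f$ was stolen. In that case the processor that finishes its child last proceeds to the join, and the other becomes idle.

An idle processor makes steal attempts until one succeeds. Each attempt begins by choosing a victim uniformly among the other processors, independently of the past. It lasts between $1$ and $as$ time units, for a constant $a$, and at least $s$ if it succeeds. A successful attempt removes the top task of the victim's queue, and the thief starts this task when the attempt ends. An attempt may fail only if, at some moment during it, the victim's queue is empty or loses a task to another thief. Within the stated limits, all timing is chosen by an adversary who sees the past. Simultaneous events are put in some consistent order.

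Each task $\tau$ keeps its one-word variables in a \emph{frame} of $\sigma(\tau)$ words. Frames of leaves and forks have $O(1)$ words, and frames of forks and calls are nonempty. The top-level tasks use an initial execution stack. Each stolen task starts a new stack, in blocks of its own. Any other task puts its frame directly above its parent's. The \emph{stack of a task}, and of its own nodes, is the stack holding its frame.

A node may access global variables and the frames of tasks that contain it. The frame of a fork, which includes the flag used at the join, is accessed only by own nodes of the fork and of its two children. Every word of a call's frame is accessed. The input is read-only and occupies blocks of its own; all other variables are \emph{writable}.

The following standard facts hold by induction on the execution (see~\cite{BL99} and~\cite[Observation 4.1]{CR11}).

\begin{observation}\label{obs:queue}
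\emph{(i)} A processor's queue holds right children of forks whose left children contain its current node, with the outermost on top. An idle processor has an empty queue.

\emph{(ii)} No subtask of $L_f$ is stolen unless $R_f$ has already been stolen.

\emph{(iii)} Between its steals a processor follows the sequential order, except that it may \emph{jump} over a stolen $R_f$, from the end of $L_f$ to the join. Its stack changes only when it finishes a stolen task and proceeds to the join. This is called a \emph{usurpation}.
\end{observation}

\subsection{Cache and Block Misses}

The coherence mechanism is described informally in~\cite{CR11}. We use the following precise version. Each processor has an LRU cache of $M/B$ blocks. A cached copy is shared or exclusive. Two accesses \emph{conflict} if they are to the same block and at least one is a write.

A node computes for between $1$ and $O(1)$ time units, which covers its queue operations, and then makes at most one access. A read is performed at once if the processor has a copy of the block, and a write if it has an exclusive copy. Otherwise there is a \emph{miss}, and the access is performed at the end of a \emph{transfer} lasting $b$ time units, where $1\le b\le s$. A write makes the writer's copy exclusive and deletes all other copies. A read miss leaves all copies shared.

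Transfers for conflicting accesses do not overlap. A miss may \emph{stall} before its transfer begins, but only while a conflicting transfer is in progress. The order of service is otherwise arbitrary, and need not be fair.

The \emph{miss cost} $X$ of an execution is the total processor time spent on transfers and stalls, divided by $b$. It covers both cache misses and block misses. The running time is denoted by $T_p$. Finally, $Q(r)$ is the number of misses in the sequential execution on an ideal cache of $\lfloor r/B\rfloor$ blocks, and $Q=Q(M)$.

\subsection{Algorithmic Constraints}

Define the \emph{path space} $V$ by $V(\tau)=\sigma(\tau)$ for a leaf, and by
\[
V(f)=\sigma(f)+\max\{V(L_f),V(R_f)\},\qquad
V(\tau)=\sigma(\tau)+\sum_{\mu\text{ child of }\tau}V(\mu)
\]
for a fork $f$ and a call $\tau$. A task $\tau$ \emph{shares} a block if, during the lifetime of $\tau$, a node in $\tau$ and a node outside $\tau$ perform conflicting accesses to it. An algorithm is \emph{admissible} if it has the following three properties.

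\begin{property}[Limited access]
Each writable variable is accessed $O(1)$ times.
\end{property}

\begin{property}[Top dominance]
There is a constant $c$ such that $V(\tau)\le c\,\sigma(\tau)$ for every call $\tau$.
\end{property}

\begin{property}[Bounded sharing]
In every execution, each child of a fork shares $O(1)$ blocks.
\end{property}

These constraints come from~\cite[Section 4]{CR11}; see also~\cite{CR12}. The second is the form that top dominance takes for the exactly linear space bounded algorithms considered there. It implies that $V(\tau')\le(1-1/c)V(\tau)$ whenever $\tau'$ is a proper subtask of a call $\tau$. We do not need the balance conditions or the regular write patterns imposed on HBP algorithms.

\subsection{The Main Results}

Throughout, $c_0$ is a sufficiently large constant. Like the constants hidden in $O(\cdot)$, it depends only on the constants in the model and in the constraints.

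\begin{theorem}\label{thm:main}
Let an admissible algorithm be scheduled by RWS, and let $\lambda\ge1$ be an integer. With probability at least $1-2^{-\lambda}$, for every $r$ with $B\le r\le M/c_0$,
\begin{align*}
X&=O\Big(Q(r)+p\,(T_\infty+\lambda)\Big(\frac rB+B\Big)\Big),\\
T_p&=O\Big(\frac{W+bQ(r)}p+(T_\infty+\lambda)\Big(s+\frac{br}B+bB\Big)\Big).
\end{align*}
\end{theorem}

The parameter $r$ occurs only in the analysis. For prefix sums and MM, the best choice of $r$ gives~\eqref{eq:old} with $S$ replaced by $p(T_\infty+\lambda)$; see Section~\ref{sec:algs}. We do not claim that the number of steals itself is this small. The choice $r=M/c_0$ gives the following.

\begin{corollary}\label{cor:tall}
Suppose also that $M\ge\max\{B^2,c_0B\}$ and that the cache complexity is regular, meaning $Q(M/c_0)=O(Q)$. Then, with the same probability,
\[
X=O\Big(Q+p\,(T_\infty+\lambda)\frac MB\Big),\qquad
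T_p=O\Big(\frac{W+bQ}p+(T_\infty+\lambda)\Big(s+\frac{bM}B\Big)\Big).
\]
\end{corollary}

These are the bounds obtained in~\cite{ABB02} in the absence of false sharing. The analysis is organized as follows.

\medskip\noindent
1. For an arbitrary set of time intervals, we bound the cache misses (Section~\ref{sec:cache}) and the block misses (Section~\ref{sec:block}) that occur in them. A steal made outside the intervals contributes only $O(1)$ to these bounds.

\medskip\noindent
2. We take the intervals to be the waits of the critical path, and obtain Theorem~\ref{thm:main} (Section~\ref{sec:upper}).

\medskip\noindent
3. We give an admissible algorithm for which an unfair order of service forces $T_p=\Omega(bBT_\infty)$ (Section~\ref{sec:lower}).

\medskip\noindent
4. For algorithms whose tasks access contiguous data, we weight each task on a path by its size (Section~\ref{sec:contig}). This gives a sharper time bound for the depth $n$ MM (Theorem~\ref{thm:mm}).

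\section{Bounding the Cache Misses}\label{sec:cache}

In this section and the next, fix an execution of an admissible algorithm, and let $S$ be its total number of steals. Fix also some disjoint \emph{marked} time intervals, and put
\[
J=p\cdot(\text{number of marked intervals})+(\text{number of successful attempts that overlap them}).
\]
We may assume that $m=r/B$ is an integer.

\begin{definition}
A \emph{stint} is a maximal sequence of nodes that one processor executes entirely within one marked interval, with no steal attempt between them. A fork is \emph{active} if, at some marked time, nodes in both of its children are being executed.
\end{definition}

\begin{lemma}\label{lem:count}
There are at most $J$ stints and at most $J$ active forks.
\end{lemma}
\begin{proof}
Each stint either is the first of its processor in its interval, or follows a successful attempt in that interval.

If $f$ is active in an interval, then $R_f$ was stolen. Suppose that this steal does not overlap the interval. Then both children are started and unfinished when the interval begins. A started, unfinished task has an unfinished node whose predecessors have all finished. If that node begins a queued task $R_g$, the owner of the queue is executing a node of $L_g$, inside the same task. So each child of $f$ contains a node that is being executed or is on its way to a thief. There are at most $p$ such nodes at a time, and at most $p-1$ forks have one in each child.
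\end{proof}

We now compare the stints with the sequential execution. Comparisons of this kind go back to~\cite{BFJLR96,ABB02}, and the windows below are the phases of Sleator and Tarjan~\cite{ST85}. Fragments with gaps were studied in~\cite{CR17a}, and the misalignment of stacks in~\cite{CR17b}. The point here is that a stint may jump over many tasks that were stolen at unmarked times, and we cannot afford to reload the cache at each jump.

\begin{lemma}\label{lem:pieces}
The stints can be cut into $O(J+(Q(r)+S+JB)/m)$ \emph{pieces}, each accessing $O(m)$ blocks. A piece that has a node in a child of an active fork lies entirely in that child.
\end{lemma}
\begin{proof}
We make five kinds of cuts.

\smallskip\noindent
1. Cut at every jump over a task that contains a node of some stint.

Let $R_f$ be such a task, and let $v$ be its earliest stint node in the sequential order. A stolen task is entered only by a steal, so $v$ is the first node of its stint. Two such tasks with the same $v$ would be nested, say $R_g$ properly inside $R_f$. But the stint that jumps over $R_g$ has a node in $L_g$, and this node lies in $R_f$ and precedes $v$. So the nodes $v$ are distinct, and there are at most $J$ cuts.

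The \emph{extent} of a resulting part is the interval of the sequential order from its first node to its last. It contains no node of any other part. Hence the extents are disjoint.

\smallskip\noindent
2. Divide the sequential order greedily into \emph{windows}, each accessing $2m$ distinct blocks in the sequential execution (the last may access fewer). Cut wherever a part passes to a new window.

Each full window forces $m$ misses on a cache of $m$ blocks. As the extents are disjoint, there are at most $Q(r)/m$ cuts.

\smallskip\noindent
3. Say that a call is \emph{large} if its frame has at least $3r$ words. Cut before each top-level task and before each child of a large call.

In the sequential execution, the frame of a large call covers at least $2m$ whole blocks, and all are accessed during the call. This forces $m$ misses. No miss is counted for two calls, since frames present at the same time are disjoint. So there are $O(1+Q(r)/m)$ cuts.

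\smallskip\noindent
4. Cut after the fork node and before the join node of each active fork. These at most $2J$ cuts give the last assertion of the lemma.

\smallskip\noindent
5. An \emph{event} of a stint is a usurpation, or an access to the frame of a call that contains the stint's first node and has fewer than $B$ words in its frame. Cut each stint after every $m$th event.

For one stint these calls are nested, so by top dominance their frames total less than $cB$ words. By limited access there are $O(S+JB)$ events in all.

\smallskip
The number of pieces is as claimed. Now consider a piece with first node $u$. The words it accesses occupy at most $2m$ blocks in the sequential execution, and its nodes have at most $m+1$ stacks. We divide these words into three classes.

\smallskip\noindent
(a) \emph{Global words, and words on the stack of $u$.} Global addresses are as in the sequential execution. Addresses on a single stack differ from the sequential ones by a fixed shift. So these words occupy $O(m)$ blocks.

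\smallskip\noindent
(b) \emph{Other words in frames of tasks that contain $u$.} In the sequential execution these frames are present together, and those belonging to one stack of the parallel execution form an interval. So if the words lie on $j$ stacks, they occupy at most $2(2m+j)$ blocks. We check that $j=O(m)$.

A leaf or fork frame accessed by a node is on that node's stack, or on the stack from which that one branched. This accounts for at most $2(m+1)$ stacks. A sequential block meets at most two of the frames that have $B$ or more words, so at most $4m$ of these are accessed. Finally, take a call with a smaller frame. If it did not contain the stint's first node, the stint would have entered it and stayed inside until $u$, so its frame would be on the stack of $u$. Hence each access to such a frame is an event, and there are at most $m$ of them.

\smallskip\noindent
(c) \emph{The remaining words.} Such a word is declared in a task that does not contain $u$. Let $\mu$ be the largest task that includes this one and does not contain $u$. The piece enters $\mu$ without a steal. By cut 3, $\mu$ has a parent $\nu$, which is not a large call. The task $\nu$ contains $u$, and the word is on the stack of $\nu$.

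Suppose that $\nu$ is a fork. Then either $u$ is an own node of $\nu$, or $u$ is in $L_\nu$ and $\mu=R_\nu$ was not stolen. By Observation~\ref{obs:queue}(ii), $u$ and $\nu$ have the same stack in both cases, so the word is in class (a).

Hence $\nu$ is a call with $V(\nu)<3cr$, and its stack is one of the at most $m+1$ stacks of the piece. On each of these stacks, the words of class (c) lie within $V(\nu)$ words of the start of the outermost such $\nu$. These calls are nested, so their path spaces decrease geometrically and sum to $O(r)$. The words therefore occupy $O(r/B+m)=O(m)$ blocks.
\end{proof}

Consider a sequence of nodes executed consecutively by one processor. A miss is \emph{initial} for this sequence if it is the sequence's first access, or its first write, to the block. Any other miss is a \emph{repeat} miss. Lemma~\ref{lem:pieces} gives the following.

\begin{corollary}\label{cor:initial}
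The pieces incur $O(Q(r)+S+J(r/B+B))$ initial misses. If $r\le M/c_0$, each piece accesses at most $M/B$ blocks.
\end{corollary}

\section{Bounding the Block Misses}\label{sec:block}

List the accesses to a block in the order in which they are performed. A \emph{run} is a maximal sequence of consecutive accesses by one processor. We first bound the number of runs, and then charge the repeat misses and the stalls to them.

\subsection{The Number of Runs}

A writable global block receives $O(B)$ accesses in all. A stack block may receive many more, because it is reused. The next lemma adapts~\cite[Lemmas 4.3 and 4.4]{CR11}. A task is \emph{exposed} if one of its proper subtasks is stolen.

\begin{lemma}\label{lem:runs}
Let $\tau$ be a task, $E$ its stack, and $\beta$ a block of $E$ that has $y$ words below the frame of $\tau$.

\emph{(i)} The exposed tasks within $\tau$ that have stack $E$ have frames totalling at most $V(\tau)$ words. During the lifetime of $\tau$, the block $\beta$ has $O(1+y+V(\tau))$ runs.

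\emph{(ii)} If $\beta$ contains a word of the frame of $\tau$, then it has $O(B)$ runs during that lifetime.
\end{lemma}
\begin{proof}
Say that $\tau$ and its exposed subtasks with stack $E$ are \emph{open}. A fork $f$ has at most one open child: if $R_f$ is stolen it has another stack, and otherwise $L_f$ is not exposed. By induction the open frames total at most $V(\tau)$ words, and so there are at most $V(\tau)+1$ open tasks.

A \emph{group} is a child of an open task that has stack $E$ and is not open. The groups have disjoint lifetimes, and each is executed by one processor. Every frame on $E$ during the lifetime of $\tau$ lies below that of $\tau$, or is open, or belongs to a group. Thus, when consecutive accesses to $\beta$ come from different processors, either one of them is to a lower or open frame, or they belong to different groups. Limited access now gives (i).

For (ii), only the words in $\beta$ matter, and only the groups with a variable in $\beta$. The parent of such a group has a frame that meets $\beta$. So it suffices to show that the open frames place $O(B)$ words in $\beta$ altogether.

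The task $\tau$ has $O(1)$ children. Starting at any one of them, the open forks form a single, possibly empty, chain, which is followed by at most one open call $\tau'$. The frames of the chain are stacked, so at most $B$ of their words lie in $\beta$. If $\sigma(\tau')\ge B$, then $\tau'$ places at most $B$ words in $\beta$, and no frame above it meets $\beta$. Otherwise the open frames within $\tau'$ total at most $V(\tau')<cB$ words.
\end{proof}

\begin{corollary}\label{cor:shared}
A block shared by a task $\tau$ has $O(B)$ runs during the lifetime of $\tau$.
\end{corollary}
\begin{proof}
This is clear for a global block. For a stack block $\beta$, by Lemma~\ref{lem:runs}(ii) it suffices to find in $\beta$ a word of the frame of a proper ancestor of $\tau$. Consider the two conflicting accesses. If the node in $\tau$ accesses a variable declared outside $\tau$, that is such a word. Otherwise $\beta$ holds a variable declared in $\tau$, and also the variable accessed by the outside node, which is declared outside $\tau$. Then $\beta$ is on the stack of $\tau$, and the second variable lies below the frame of $\tau$.
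\end{proof}

\subsection{The Cost of Repeat Misses and Stalls}

\begin{lemma}\label{lem:repeat}
Suppose that a processor consecutively executes a sequence of nodes accessing at most $M/B$ blocks. Each repeat miss is the first access or the first write of its run. It conflicts with an earlier access that another processor performs during the sequence.
\end{lemma}
\begin{proof}
Under LRU, a block accessed in the sequence is not evicted during the rest of it. So a repeat miss on a read requires a write by another processor since the sequence last accessed the block. A repeat miss on a write requires an access by another processor since the sequence last wrote the block.
\end{proof}

A transfer is \emph{blocking} if a conflicting miss is stalled at some moment during it.

\begin{lemma}\label{lem:blocking}
Each run contains at most one access that ends a blocking transfer. Every node takes $O(bB)$ time.
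\end{lemma}
\begin{proof}
Let a blocking transfer of $\beta$ to processor $P$ end at time $t$. The miss that it blocked has not yet been served. So just after $t$, either that miss has its transfer or it is stalled by another transfer of $\beta$. In both cases a transfer of $\beta$ is in progress, and it ends by time $t+b$. It does not go to $P$, since $P$ computes for at least one time unit before its next access. The next transfer to $P$ ends no earlier than $t+1+b$, and therefore belongs to a later run.

While a node executes, the variable it accesses is global or lies in a frame that stays allocated. By Lemma~\ref{lem:runs}(ii), a writable block holding this variable has $O(B)$ runs in that time. So the node is stalled by $O(B)$ transfers. Accesses to read-only blocks never stall.
\end{proof}

\begin{lemma}\label{lem:marked}
If $B\le r\le M/c_0$, the miss cost incurred during the marked intervals is
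\[
O\big(Q(r)+S+J(r/B+B)\big).
\]
\end{lemma}
\begin{proof}
At most $2J$ nodes overlap a marked interval without lying inside it. By Lemma~\ref{lem:blocking} they cost $O(JB)$. The other nodes executed in marked time belong to pieces, and Corollary~\ref{cor:initial} bounds their initial misses.

Let $\mathcal P$ be the set of pairs $(\tau,\beta)$ in which $\tau$ is a child of an active fork and shares $\beta$. By Lemma~\ref{lem:count} and bounded sharing, $|\mathcal P|=O(J)$. For each pair, $\beta$ has $O(B)$ runs during the lifetime of $\tau$, by Corollary~\ref{cor:shared}.

Consider a repeat miss of a piece on block $\beta$. By Lemma~\ref{lem:repeat}, some node $v$ performed a conflicting access while a node $u$ of the piece was executing. So $u$ and $v$ lie in different children of an active fork. By Lemma~\ref{lem:pieces}, the child $\tau$ containing $u$ contains the whole piece, and hence $(\tau,\beta)\in\mathcal P$. Each run has at most two repeat misses, so there are $O(JB)$ in total.

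It remains to bound the stalls, noting that one transfer can stall many processors. At each marked moment, assign each stalled node to a conflicting transfer in progress. Suppose that $k$ nodes are assigned to the transfer of $\beta$ for a node $v$. These $k+1$ nodes execute simultaneously, so exactly $k$ forks have some of them in each child, and these forks are active.

Each of the $k$ forks has a child $\tau$ that contains an assigned node and does not contain $v$. The access of $v$ is performed before that of the assigned node, and so within the lifetime of $\tau$. Thus $(\tau,\beta)\in\mathcal P$. Charge one stalled node to each of these $k$ pairs, on account of this transfer. A pair $(\tau,\beta)$ is charged at most $b$ time units for each blocking transfer of $\beta$ that ends in the lifetime of $\tau$. By Lemma~\ref{lem:blocking} this is $O(bB)$ per pair. So the stalls cost $O(JB)$.
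\end{proof}

\section{The Analysis of RWS with False Sharing}

\subsection{The Upper Bound}\label{sec:upper}

If a path passes from the fork node of $f$ into $R_f$, its \emph{wait at $f$} is the interval from the moment $R_f$ is queued to the moment it starts. The waits of a path are disjoint.

The \emph{critical path} of an execution is traced back from the last node, choosing at each join the child that finished last. Each of its nodes starts as soon as the previous one ends, unless it begins a right child. So the nodes and the waits of the critical path cover the whole execution.

Fix in advance a set $\mathcal F$ of forks that is \emph{closed}, meaning that every fork containing a member of $\mathcal F$ is a member. Suppose that every path meets at most $\Phi$ forks of $\mathcal F$. The next lemma is a delay sequence argument in the manner of~\cite{BL99}, with a union bound over paths as in~\cite{GNS22}. It holds however long the nodes take.

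\begin{lemma}\label{lem:rounds}
Let $K=p(\Phi+\lambda)$. With probability at least $1-2^{-\lambda}$, the following holds for every path from the first node to the last. Its waits at forks of $\mathcal F$ overlap $O(K)$ successful attempts, and the processors spend $O(sK)$ time on attempts during these waits.
\end{lemma}
\begin{proof}
Fix a path, and divide each of these waits into \emph{rounds}. A round lasts until $p$ attempts have started in it, and then for $as$ more time units. The exception is the round in which $R_f$ leaves its queue. It is the \emph{last} round of the wait at $f$, and it ends with the wait, at most $as$ time units later.

In any round, at most $p$ attempts are in progress at the start, at most $p$ more start before the final $2as$ time units, and a successful attempt lasts at least $s$. So a round overlaps $O(p)$ successful attempts and contains $O(ps)$ time spent on attempts.

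While $R_f$ is queued, the processor holding it is fixed and is not a thief. Call a round \emph{bad} if $p$ attempts start in it while $R_f$ is queued, and none of the first $p$ chooses the holder. Given the history before the round, this has probability at most $(1-\frac1{p-1})^p\le1/e$.

Consider a round that is neither bad nor last. It contains a whole attempt on the holder, and $R_f$ stays queued throughout. So a task above $R_f$ is stolen during the round. By Observation~\ref{obs:queue}(i), that task is the right child of a fork containing $f$. This fork is on the path and in $\mathcal F$. A task is stolen only once, so there are at most $\Phi$ such rounds. There are also at most $\Phi$ last rounds.

If there are $k$ or more rounds, then at least $k-2\Phi$ of the first $k$ are bad. This has probability at most $2^ke^{2\Phi-k}$. As $\mathcal F$ is closed, the waits in question are determined by the turns that the path takes at forks of $\mathcal F$, and there are at most $2^\Phi$ possibilities. For $k=9\Phi+3\lambda$ we have $2^{\Phi+k}e^{2\Phi-k}\le2^{-\lambda}$.
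\end{proof}

\begin{theorem}\label{thm:master}
Let the algorithm be admissible, let $\mathcal F$ be closed, and let $K=p(\Phi+\lambda)$. Let $\Delta$ be the total time during which the critical path is not waiting at a fork of $\mathcal F$. With probability at least $1-2^{-\lambda}$, for every $r$ with $B\le r\le M/c_0$,
\begin{align*}
S&=O(K+p\Delta/s),\\
X&=O\big(Q(r)+K(r/B+B)+p\Delta/b\big),\\
T_p&=O\Big(\frac{W+bQ(r)}p+(\Phi+\lambda)\Big(s+\frac{br}B+bB\Big)+\Delta\Big).
\end{align*}
\end{theorem}
\begin{proof}
Assume the event of Lemma~\ref{lem:rounds}, and mark the waits of the critical path at forks of $\mathcal F$. Then $J=O(K)$. The unmarked processor time is $p\Delta$, and it contains at most $p\Delta/s$ whole successful attempts. This bounds $S$.

The unmarked time adds at most $p\Delta/b$ to $X$. Lemma~\ref{lem:marked} bounds the rest, and its term $S$ is $O(K+p\Delta/b)$ because $s\ge b$.

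Finally, at every moment each processor is computing, is in a miss, or is attempting a steal. So $pT_p=O(W+bX+sK+p\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal F$ consist of all forks, and take $\Phi=T_\infty$. Then $\Delta$ is the time spent executing the nodes of the critical path, which is $O(bBT_\infty)$ by Lemma~\ref{lem:blocking}. Apply Theorem~\ref{thm:master}.
\end{proof}

\subsection{A Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all integers $B\ge4$, $b\ge1$ and $k\ge bB$, there is an admissible computation with $T_\infty=\Theta(k)$, $W=\Theta(bBk)$ and $Q(B)=O(k)$, together with node timings and an order of service for misses, such that $T_p=\Omega(bBT_\infty)$ for every $p$ and every outcome of the random choices.
\end{theorem}
\begin{proof}
Let $\ell=\lfloor(B-1)/3\rfloor$. There are $k$ stages, and stage $i$ has its own output block $\beta_i$. A \emph{chain} of stage $i$ is a leaf in which every $b$th node writes a new word of $\beta_i$, and the nodes in between make no access. After $\ell$ writes, a final node reports to its parent.

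The computation consists of $3k$ forks, three per stage, each the right child of the one before. The left child of each fork is a chain of its stage, and the right child of the last fork is a leaf. The right child of the third fork of stage $i$ begins by reading a new input block, and then writes a new word of $\beta_i$. We call this the \emph{closing write} of the stage.

There are no calls. A task can share only one output block and the $O(1)$ blocks around its parent's frame. So the computation is admissible. The values of $T_\infty$, $W$ and $Q(B)$ are immediate.

Let every node compute for one time unit, and always serve a miss of a chain in preference to a closing write. We claim that some chain of stage $i$ makes all its writes before the closing write. Suppose not. Then the three chains and the closing write are on four different processors, and the closing write is a miss. Let its transfer start at time $t$.

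Because of the preceding input read, all three chains started by time $t-b$. None has a miss outstanding at time $t$. A chain issues a write exactly $b$ time units after its start or its previous write. So each of the three performed a write in $(t-b,t]$. At least two of the writes in this interval directly follow a write by a different processor, and so are misses. Their transfers cannot overlap, so they end at least $b$ apart. This is a contradiction.

Each stage therefore lasts at least $\ell b$, and the next stage's chains start only after its closing write. So $T_p\ge k\ell b$.
\end{proof}

For this computation, if $p\ge B$, $s=O(b)$, $r=B$ and $\lambda\le T_\infty$, the other terms of the time bound in Theorem~\ref{thm:main} sum to $O(bT_\infty)$. So the term $bBT_\infty$ cannot be reduced for admissible algorithms in general. The example is unbalanced, and the next section shows that particular algorithms can do better.

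\section{Analysis of Contiguous Algorithms}\label{sec:contig}

Theorem~\ref{thm:main} charges the same amount for every fork on a path. At a small fork it is cheaper to pay directly for the time taken by the left child.

\begin{definition}
An admissible algorithm is \emph{contiguous} if each task $\tau$ has $O(1)$ own nodes and can be given a \emph{size} $x(\tau)\ge1$, at most that of its parent, with two properties. First, $V(\tau)=O(x(\tau))$. Second, the variables accessed by $\tau$ and declared outside it lie in $O(1)$ intervals of memory, of total length $O(x(\tau))$.
\end{definition}

For a contiguous algorithm, let $G_r$ be the maximum, over all paths, of the total work of the maximal tasks of size at most $r$ that the path meets. Let
\[
\Lambda_r=\max_{\text{paths }\pi}\ \sum_{\tau\text{ met by }\pi}
\Big(\min\{x(\tau),B\}+\frac{\min\{x(\tau),r\}}B\Big).
\]
In this section the algorithm is contiguous, and $r$ is fixed with $B\le r\le M/c_0$.

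\begin{lemma}\label{lem:medium}
If $B<x(f)\le r$, a wait at $f$ lasts $O(W(L_f)+s+b\,x(f)/B+bB)$.
\end{lemma}
\begin{proof}
The wait ends at most $as$ time units after $R_f$ leaves the queue. Until it leaves, one processor executes $L_f$, and nothing in $L_f$ is stolen. This processor accesses $O(x(f)/B)$ blocks, which is at most $M/B$, and so incurs $O(x(f)/B)$ initial misses. Each repeat miss or stall is due to a conflicting access from outside $L_f$ during its lifetime. It therefore concerns one of the $O(1)$ blocks shared by $L_f$. By Corollary~\ref{cor:shared} and Lemmas~\ref{lem:repeat} and~\ref{lem:blocking}, these take $O(bB)$ time.
\end{proof}

\begin{lemma}\label{lem:tiny}
Let the critical path meet a task $\tau$ with $x(\tau)\le B$. Let $\mathcal R$ be the set of stolen proper subtasks of $\tau$ that it meets, and let $Z=B+\sum_{R\in\mathcal R}x(R)$. Then the lifetime of $\tau$ has length $O(W(\tau)+s|\mathcal R|+bZ)$.
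\end{lemma}
\begin{proof}
At each moment of this lifetime, follow the processor that is executing a node of the critical path or holds its next node in its queue. There is such a processor except for at most $as$ time units per member of $\mathcal R$. The nodes followed belong to $\tau$, so they compute for $O(W(\tau))$ time. By Observation~\ref{obs:queue}(ii), each has the stack of $\tau$ or of a member of $\mathcal R$. The processor followed, or its stack, changes at most $2|\mathcal R|$ times.

These nodes access $O(1)$ blocks for the variables declared outside $\tau$, and $O(1)$ further blocks on each of the stacks just named. By Lemma~\ref{lem:runs}(i) with $y=0$, a block on the stack of $R\in\mathcal R$ has $O(x(R))$ runs. By limited access and the two parts of that lemma, each of the other $O(1)$ writable blocks has $O(B)$ runs during the lifetime of $\tau$. This makes $O(Z)$ runs in all.

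Cut the sequence of nodes followed at each change of processor or stack. Cut it also after each access to a variable that is declared in $\tau$ but is not on the accessing node's stack. Such a variable belongs to an exposed task, so Lemma~\ref{lem:runs}(i) and limited access allow only $O(Z)$ of these accesses. We obtain $O(Z)$ parts, each accessing $O(1)$ blocks, and hence $O(Z)$ initial misses. By Lemmas~\ref{lem:repeat} and~\ref{lem:blocking}, the repeat misses and stalls take $O(b)$ time per run.
\end{proof}

\begin{theorem}\label{thm:contig}
Let a contiguous algorithm be scheduled by RWS, and let $B\le r\le M/c_0$. With probability at least $1-2^{-\lambda}$,
\[
T_p=O\Big(\frac{W+bQ(r)}p+sT_\infty+G_r+b\Lambda_r+\lambda\Big(s+\frac{br}B+bB\Big)\Big).
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:master} to the closed set of forks of size greater than $r$, with $\Phi$ the largest number of them on a path. Then $\Phi\le T_\infty$ and $\Phi\,(r/B+B)\le\Lambda_r$. It remains to bound $\Delta$, which has three parts.

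First, the critical path executes own nodes of tasks of size greater than $B$. These take $O(bB)$ time per task by Lemma~\ref{lem:blocking}, and so $O(b\Lambda_r)$ in all.

Second, it waits at forks $f$ with $B<x(f)\le r$. The corresponding tasks $L_f$ are disjoint, and they lie in tasks counted by $G_r$. By Lemma~\ref{lem:medium}, these waits total $O(G_r+sT_\infty+b\Lambda_r)$.

Third, it passes through maximal tasks of size at most $B$. Each is top-level or is a child of a task of size greater than $B$ on the path, so there are $O(1+\Lambda_r/B)$ of them. By Lemma~\ref{lem:tiny}, their lifetimes total $O(G_r+sT_\infty+b\Lambda_r+bB)$.
\end{proof}

\section{Algorithm Runtimes}\label{sec:algs}

We apply these results to three algorithms analyzed in~\cite{CR11}. Let $n$ be a power of two, and let the input fill at least one block.

\paragraph{Prefix sums.}
A single call declares an array of partial sums, stored in inorder, and runs two balanced trees of forks. Here $W=O(n)$ and $T_\infty=O(\log n)$.

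\paragraph{Matrix multiply.}
The matrices are in the bit interleaved layout, so each recursive quadrant is an interval. A call of dimension $d$ declares two $d\times d$ arrays. It fills their quadrants by eight recursive calls, and adds the arrays into its output with a balanced tree of forks. The depth $\log^2n$ MM forks the eight calls together. The limited-access depth $n$ MM forks them in two successive sets of four. For both, $W=O(n^3)$, and a call of dimension $d$ has $V=O(d^2)$.

\medskip
All three algorithms are limited-access and top-dominant. To see that sharing is bounded, consider the variables declared outside a task. Those it writes form $O(1)$ intervals, and so do those it only reads. Apart from fork frames, no variable written by a node is accessed by a parallel node. So a shared block contains an end of one of these intervals, part of the parent's frame, or the start of the task's own frame.

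For a suitable constant $c_1$ and all $r\ge c_1B$, the standard sequential bounds~\cite{FLPR99,CR11} are $Q(r)=O(n/B)$ for prefix sums and $Q(r)=O(n^3/(B\sqrt r)+n^2/B)$ for MM.

\begin{corollary}\label{cor:algs}
Let $M\ge c_0c_1B$ and $K=p(T_\infty+\lambda)$. With probability at least $1-2^{-\lambda}$, prefix sums has miss cost $O(n/B+KB)$, and either MM algorithm has miss cost
\[
O\Big(\frac{n^3}{B\sqrt M}+K^{1/3}\frac{n^2}B+KB\Big).
\]
In each case the running time is $O((W+bY+sK)/p)$, where $Y$ is the stated bound on the miss cost.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}. For prefix sums take $r=c_1B$. For MM take the point of $[c_1B,M/c_0]$ nearest to $n^2/K^{2/3}$.
\end{proof}

\begin{theorem}\label{thm:mm}
If $M\ge c_0c_1B$ and $p\le n^2/B$, the limited-access depth $n$ MM has expected running time
\[
O\Big(\frac{n^3}p+\frac{bn^3}{pB\sqrt M}+\frac{bn^2}{B\sqrt p}+sn+bn\sqrt B\Big).
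\]
If also $s=O(b)$ and $p\le n^2/(M+B^{3/2}\sqrt M)$, the first two terms dominate.
\end{theorem}
\begin{proof}
Let the size of a task be the number of matrix entries it delivers as output. With these sizes the algorithm is contiguous. A path meets $n/d$ calls of dimension $d$. Each contributes $O(1)$ tasks of each size $x\le d^2$, apart from the tasks in its recursive calls, and the sizes are powers of two. So a path meets $O(n/\sqrt x)$ tasks of size $x$. Such a task has work $O(x^{3/2})$. Summing geometric series gives
\[
G_r=O(nr),\qquad \Lambda_r=O\big(n\sqrt B+n\sqrt r/B\big).
\]
Take $r=\min\{M/c_0,\ c_1n^2/p\}$, which is at least $c_1B$. Then $G_r=O(n^3/p)$ and $n\sqrt r/B=O(n^2/(B\sqrt p))$, while
\[
\frac{Q(r)}p=O\Big(\frac{n^3}{pB\sqrt M}+\frac{n^2}{B\sqrt p}\Big).
\]
Theorem~\ref{thm:contig} holds for every $\lambda$, so its last term adds $O(s+br/B+bB)$ to the expectation. This is absorbed because $B\le r=O(n^2)$. The final claim follows by comparing the last three terms with the second.
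\end{proof}

In~\cite[Lemma 7.1]{CR11}, the first two terms are shown to dominate for $p\le n^2/(B^{1/2}M^{3/2})$, given $s=\Theta(b)$ and $M\ge B^2$. Even without false sharing, the cache miss bounds of~\cite{FS06,CR11,CR17a} contribute $b(pn)^{1/3}n^2/(pB)$ to the running time. The third term of Theorem~\ref{thm:mm} is smaller than this by a factor of $(n^2/p)^{1/6}$. Theorem~\ref{thm:mm} concerns the running time only; for the miss cost we have Corollary~\ref{cor:algs}.

The table compares the false sharing terms in the running times, in units of $b$, for $s=\Theta(b)$.
\begin{center}
\begin{tabular}{l|l|l}
Algorithm & Bound~\eqref{eq:old} & This paper\\ \hline
Prefix sums & $B\log n+B^2$ & $B\log n$\\
Depth $\log^2n$ MM & $B\log^2n+B^2\log n$ & $B\log^2n$\\
Depth $n$ MM & $nB^{3/2}$ & $nB$, and $nB^{1/2}$ if $p\le n^2/B$
\end{tabular}
\end{center}

Finally, consider any admissible algorithm with the bounds typical of FFT and sorting: $T_\infty=O(\log n\log\log n)$ and $Q(M/c_0)=O(\frac nB\log_Mn)$, where $c_0B^2\le M\le n$. By Theorem~\ref{thm:main}, its miss cost is $O(\frac nB\log_Mn)$ with high probability whenever $p=O(n/(M\log M\log\log n))$. The optimality range in~\cite[Theorem 1.2]{CR17b} has the further condition $p=O\big(\frac n{M\log M}\cdot\frac sb\cdot\frac{\log B}B\big)$, which is thus unnecessary for admissible algorithms. We have not verified admissibility for the sorting implementation of that paper.

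\end{document}
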